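# Superlinear VC-Dimension for Neural Nets with Arbitrary Wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass proved that certain fully connected layered nets of threshold gates with $w$ edges have VC-dimension $\Theta(w\log w)$. We show that no particular wiring is needed for this. *Every* feedforward net whose fan-ins lie between $w^{\varepsilon}$ and $w^{1-\varepsilon}$ has VC-dimension $\Theta(w\log w)$, already on boolean inputs, with constants that do not depend on its depth. More generally, if a net has $N$ gates and all its fan-ins $d_v$ are at least $N^\varepsilon$, then its VC-dimension is $\Theta(\sum_v d_v\log(2w/d_v))$. This fails for fan-in $N^{o(1)}$. For nets whose fan-ins are at least $\Delta\ge(\log 2N)^4$, we determine up to an absolute constant factor the VC-dimension attainable with boolean inputs and integer weights of size at most $\Delta$.

---

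A neural net $\mathcal N$ *shatters* a set of input vectors if each labelling of this set by 0 and 1 is produced by some choice of the weights. The largest size of a shattered set is the Vapnik-Chervonenkis dimension $\mathrm{VC}(\mathcal N)$. It governs how many examples are required for PAC-learning with $\mathcal N$ [BEHW].

For nets of linear threshold gates with $w$ edges, counting arguments of Cover [C] and of Baum and Haussler [BH] give $\mathrm{VC}(\mathcal N)=O(w\log w)$. Maass [M] showed that the logarithm cannot be removed. His main theorem concerns fully connected layered nets of depth at least 3 with $n$ inputs and $\Theta(n)$ gates, where the first hidden layer has $\Omega(n)$ gates and the second has at least $4\log n$. Such nets have VC-dimension $\Theta(n^2\log n)$. His proof finds one specially designed circuit as a subgraph of the net, so it says nothing about nets that lack this subgraph.

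We prove that large fan-in alone forces the counting bound to be attained, up to a constant factor. The net may have any depth, its edges may skip levels, and an adversary may choose the predecessors of every gate. As soon as all fan-ins are at least a fixed power of the number of gates, the list of fan-ins determines the order of the VC-dimension. In the setting of [M], all assumptions on layers, depth and full connectivity can be replaced by the single assumption that $\Omega(n^2)$ edges leave the input nodes.

In the construction of [M], a constant fraction of the bits of the weights contribute to the VC-dimension. This feature also extends to arbitrary wiring. For example, every net with $N$ gates of fan-in $\Delta$, where $(\log 2N)^4\le\Delta\le N$, shatters $\Omega(w\log\Delta)$ boolean vectors using weights of $O(\log\Delta)$ bits. Our constants are poor, and we do not claim that the exponent 4 is optimal. A fan-in of order at least $\log w$ is necessary here, because the net may have only $\Delta$ input nodes.

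The superlinear lower bounds known to us from the literature concern special wirings. Sakurai treated fully connected nets with real inputs and one or two hidden layers [Sa 93], [Sa 95]. Schmitt [Sc] treated neural trees, and Csikós, Mustafa and Kupavskii [CMK] treated unions of halfspaces. For deep nets with fully connected layers, Baldi and Vershynin [BV] determined the order of the logarithm of the number of computable functions, and Kong, Chen, Langer and Schmidt-Hieber [KCLS] bounded the VC-dimension. The closest published result for arbitrary wiring is that of Bartlett [B], who proved a *linear* lower bound for all nets of depth 2. We credit borrowed tools where they are used.

In this paper a *neural net* is a finite directed acyclic graph without multiple edges. Its sources are the *input nodes*, and its other nodes are the *gates*. Exactly one gate, the *output gate*, has no successor. A gate $v$ outputs 1 if $\sum_u\alpha_{uv}y_u+\alpha_v>0$, and 0 otherwise, where $y_u$ is the value of the predecessor $u$. The numbers $\alpha_{uv}$ and $\alpha_v$ are its *weights*.

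We write $N$ for the number of gates, $d_v$ for the fan-in of $v$, and $w=\sum_v d_v$ for the number of edges. The notation $\mathrm{VC}(\mathcal N)$ refers to real inputs and real weights. The notation $\mathrm{VC}_\Delta(\mathcal N)$ refers to boolean inputs and integer weights of absolute value at most $\Delta$. Logarithms are to base 2.

**Theorem 1:** *Let $\mathcal N$ be a neural net of any depth and any wiring.*

*(a) Let $0<\varepsilon\le1$. If every gate has fan-in at least $N^\varepsilon$, then*
$$\mathrm{VC}(\mathcal N)=\Theta\Big(\sum_v d_v\log\frac{2w}{d_v}\Big),$$
*with constants that depend only on $\varepsilon$. The lower bound holds for boolean inputs and integer weights of absolute value at most $N^\varepsilon$. In particular, $\mathrm{VC}(\mathcal N)=\Theta(w\log w)$ if all fan-ins lie between $w^\varepsilon$ and $w^{1-\varepsilon}$.*

*(b) If $\Delta\ge(\log 2N)^4$ and every gate has fan-in at least $\Delta$, then*
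$$\mathrm{VC}_\Delta(\mathcal N)=\Theta\Big(\sum_v d_v\log\big(2\min\{\Delta,w/d_v\}\big)\Big),$$
*with absolute constants.*

We derive Theorem 1 from the following lower bound, which also allows gates of small fan-in. After that we deduce the extension of the theorem of [M] announced above, and we show in Theorem 3 that the hypothesis of part (a) is sharp.

**Theorem 2:** *There is an absolute constant $c>0$ with the following property. Let $\mathcal N$ be any neural net, let $\Delta\ge(\log 2N)^4$, and let $U$ be a nonempty set of gates. For $v\in U$ let $P(v)$ be the set of predecessors of $v$ that are input nodes or belong to $U$. Put $f_v=|P(v)|$ and $W=\sum_{v\in U}f_v$. If $f_v\ge\Delta$ for all $v\in U$, then*
$$\mathrm{VC}_\Delta(\mathcal N)\ge c\,\Psi,\qquad\text{where}\quad \Psi=\sum_{v\in U}f_v\log\big(2\min\{\Delta,W/f_v\}\big).$$

**Proof of Theorem 2:** We begin with an idealized situation, which will serve as a building block. Suppose that $k$ gates each have $b$ private inputs that we may set freely, and that we can observe the OR of these gates. Then every edge can store $\frac1{12}\log k$ bits.

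**Lemma 1:** *Let $\nu\ge1$, $k=2^\nu$ and $b=6k^4$. There are a set $J$ of size $\nu kb/12$ and vectors $\xi_{x,j}\in\{0,1\}^b$, for $x\in\{0,1\}^\nu$ and $j\in J$, with the following property. For every $F:J\to\{0,1\}$ there are linear forms $K_x$, with integer coefficients of absolute value at most $2k^4$, such that for all $j\in J$*
$$F(j)=1\iff K_x(\xi_{x,j})>0\text{ for some }x.$$

*Proof:* We first multiply a stored number by an integer, using only boolean inputs. The device is that of orthogonal check sums in majority-logic decoding [Ms].

The affine plane over the field with $k^2$ elements has $k^4$ points and $k^4$ non-vertical lines. Take one variable for each of these points and lines. Given an integer $\theta_p$ for each point $p$, give the point $p$ the coefficient $-\theta_p$, and give the line $\ell$ the coefficient $\sum_{p\in\ell}\theta_p$. For a point $p$ and an integer $0\le t\le k^2$, fix $t$ non-vertical lines through $p$. Set to 1 the variables of these lines and of all their points other than $p$, and set the other variables to 0. The lines meet only in $p$, so the linear form takes the value $t\theta_p$.

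Now suppose that a number $Y_p\in\{0,\dots,k-1\}$ is given for each point $p$. Add three such forms on disjoint sets of variables, with $\theta_p$ equal to $1-2Y_p^2$, $2Y_p$ and $-2$, respectively. The sum has $b$ variables, and its coefficients have absolute value at most $2k^4$. For integers $0\le l\le l'<k$ use the multipliers $t=1$, $l+l'$ and $ll'$. The resulting value is
$$1+2(Y_p-l)(l'-Y_p),$$
which is positive exactly if $l\le Y_p\le l'$. Regard $Y_p$ as a string of $\nu$ bits. Then for each $p$ and each prefix there is a fixed vector in $\{0,1\}^b$ that tests whether $Y_p$ has this prefix.

The remaining step adapts a construction of Pach and Tardos [PT], which also underlies [CMK]. Let $J$ consist of all triples $(p,\alpha,\gamma)$, where $p$ is a point and $\alpha,\gamma$ are bit strings of total length $\nu-1$. Then $|J|=k^4\nu2^{\nu-1}=\nu kb/12$. If $x$ ends with $0\gamma$, let $\xi_{x,(p,\alpha,\gamma)}$ be the vector that tests whether $Y_p$ begins with $\alpha1$. Otherwise let it be the zero vector.

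Given $F$ and $p$, define permutations $\pi_1,\dots,\pi_\nu$ of $\{0,1\}^\nu$ by
$$\pi_i(\alpha\,t\,\gamma)=\alpha\,\big(t\oplus F(p,\alpha,\gamma)\big)\,\gamma\qquad(|\alpha|=i-1,\ t\in\{0,1\}).$$
Let $K_x$ be the form that stores at each point $p$ the string $Y_{x,p}=\pi_\nu\cdots\pi_1(x)$.

Fix $(p,\alpha,\gamma)$ with $|\alpha|=i-1$. A string $x$ ends with $0\gamma$ and has $\alpha$ as a prefix of $Y_{x,p}$ if and only if $\pi_{i-1}\cdots\pi_1(x)=\alpha0\gamma$. Exactly one $x$ satisfies this equation, and for this $x$ the $i$-th bit of $Y_{x,p}$ is $F(p,\alpha,\gamma)$. ∎

A given net differs from this idealized situation in two ways. First, we can neither set nor observe its inner nodes directly. One gate may have to store data, supply inputs to later gates, and forward the answers of earlier gates, all with the same weights. Lemmas 2–4 deal with this. Second, gates share predecessors, so an input meant for one gate disturbs others. Lemma 5 will remove this interference.

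We first dispose of small $\Delta$. Some gate has at least $W/N-N$ input nodes as predecessors. It shatters the corresponding unit vectors, and its value can be copied along a path to the output gate. Since also $\mathrm{VC}_1(\mathcal N)\ge1$, we have, without any assumption on $\Delta$,
$$\mathrm{VC}_1(\mathcal N)\ge\frac{W}{N(N+1)}.\tag{1}$$
If $\Delta$ is bounded by an absolute constant, then so are $N$ and $\Psi/W$, and (1) proves the theorem. From now on we assume that $\Delta$ exceeds a sufficiently large absolute constant. Put
$$\lambda=\log 2N,\qquad s=\lfloor\Delta^{1/30}\rfloor,\qquad a=\lceil2\lambda\rceil,\qquad h=2s^2a,$$
$$r=(6s+1)h,\qquad q=6r/a,\qquad B=2rq.$$
From $\lambda\le\Delta^{1/4}$ we obtain $N\le2^{\Delta^{1/4}}$, $B=O(s^6\lambda)=O(\Delta^{0.45})$ and $7h\le\Delta$.

Fix a topological order of the gates. We give each gate $u$ other than the output gate a *parent*. If $u$ has a successor in $U$, its parent is the *last* such successor. Otherwise its parent is an arbitrary successor. This defines a tree on the gates, rooted at the output gate. The *route* of $u$ is the path in this tree from $u$ to the root, including both ends. Our choice of parents has the following consequence:

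$$\text{A gate }v\in U\text{ has at most one predecessor on any given route.}\tag{2}$$

Indeed, if $u$ is a predecessor of $v$, then the parent of $u$ comes no earlier than $v$. Hence no later gate on the route of $u$ is a predecessor of $v$.

Next we set aside some nodes for distributing $B$ control bits through the net.

**Lemma 2:** *One can declare some nodes to be* reserved, *and colour them with $B$ colours, so that the following holds. Let $Q(v)$ be the set of unreserved nodes in $P(v)$, and call $v\in U$* live *if its route contains no reserved gate.*

1. *For every $v\in U$, the set $P(v)$ contains a reserved node of each colour, and $|Q(v)|\ge f_v/2$.*
2. *The live gates contribute at least half of each of the sums $W$ and $\Psi$.*

*Proof:* We use a variant of the heavy path decomposition [ST]. The *rank* of a gate is the integer part of the logarithm of the number of leaves in its subtree. A gate has at most one child of its own rank. Thus the tree edges between gates of equal rank split the gates into directed paths, possibly of length 0, which we call *segments*. Ranks do not decrease along a route and take at most $\lambda$ values. Hence a route meets at most $\lambda$ segments. We also regard each input node as a segment.

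Reserve each segment independently with probability $1/(8\lambda)$, and colour the nodes independently and uniformly. By (2), the nodes of $P(v)$ lie in different segments, so they are reserved independently. A union bound and Hoeffding's inequality show that the first assertion fails with probability at most
$$NB\,e^{-\Delta/(8\lambda B)}+Ne^{-\Delta/4}.$$
This is less than $1/4$ for large $\Delta$, because $\Delta/(8\lambda B)=\Omega(\Delta^{0.3})$.

A gate of $U$ fails to be live with probability at most $1/8$. By Markov's inequality, each of the two requirements in the second assertion fails with probability at most $1/4$. So some choice satisfies both assertions. ∎

We fix such a choice. The control bits will let us shift the thresholds of a few gates by exactly prescribed amounts, with little effect on the other gates. The construction is in the spirit of superimposed codes [KS].

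**Lemma 3:** *There are linear forms $\beta_v$ $(v\in U)$ in $B$ variables, with coefficients in $\{-1,0,1\}$, that have the following property. Let $E\subseteq U$ with $|E|\le2s$, and let $t_v$ $(v\in E)$ be integers with $|t_v|\le6s$. Then some $z\in\{0,1\}^B$ satisfies*
$$\beta_v(z)=t_vh\quad(v\in E),\qquad|\beta_v(z)|\le h\quad(v\in U\setminus E).$$

*Proof:* Two random words in $\{1,\dots,q\}^r$ agree in at least $a$ positions with probability at most
$$\binom ra q^{-a}\le(e/6)^a\le\frac1{4N^2}.$$
Hence there are words $g(v)$, $v\in U$, any two of which agree in fewer than $a$ positions. Name the variables $z^+_{j,i}$ and $z^-_{j,i}$, where $1\le j\le r$ and $1\le i\le q$, and put
$$\beta_v(z)=\sum_{j=1}^r\big(z^+_{j,g_j(v)}-z^-_{j,g_j(v)}\big).$$

For $v\in E$ there are at least $r-2sa\ge6sh$ positions $j$ at which $g(v)$ differs from the words of all other members of $E$. For $|t_v|h$ of these positions set $z^+_{j,g_j(v)}$ or $z^-_{j,g_j(v)}$ to 1, according to the sign of $t_v$. Set all remaining variables to 0. Then $\beta_v(z)=t_vh$ for $v\in E$, and $|\beta_v(z)|\le2sa\le h$ for $v\notin E$. ∎

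A *program* assigns to each live gate $v$ a linear form $L_v$ in variables $y_u$, $u\in Q(v)$, with integer coefficients of absolute value at most $s$. For the other gates of $U$ we put $L_v=0$. If $X$ is a set of nodes, $L_v(X)$ denotes the value of $L_v$ at the indicator vector of $X\cap Q(v)$.

A *query* is a pair $(V,X)$ such that

- $V$ is a nonempty set of live gates, and $X\subseteq\bigcup_{v\in V}Q(v)$;
- $|V|+|X|\le s$;
- no node of $X$ lies on the route of a gate in $V$.

**Lemma 4:** *One can associate a boolean input vector with each query, and integer weights of absolute value at most $\Delta$ with each program, so that for every program and every query $(V,X)$*
$$\mathcal N\text{ outputs }1\iff L_v(X)>0\text{ for some }v\in V.$$

*Proof:* We first describe the weights. Each reserved gate in $U$ copies a reserved node of its own colour from its set $P(v)$. In all our input vectors, the reserved input nodes of colour $i$ will carry a common bit $z_i$. By induction, the reserved gates of colour $i$ in $U$ then carry $z_i$ as well. So by Lemma 2 every gate of $U$ receives the whole vector $z$ from reserved predecessors.

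A reserved gate outside $U$ outputs 0. An unreserved gate outside $U$ computes the OR of its unreserved children in the tree. An unreserved gate $v\in U$ outputs 1 exactly if
$$\sigma_v:=6h\sum_{u\text{ unreserved child of }v}y_u\;+\;L_v(y)+\beta_v(z)-3h\;>\;0.$$
All weights are integers of absolute value at most $6h+s\le\Delta$.

Now let $(V,X)$ be a query. Let $E$ consist of $V$, the gates in $X$, and the parents of the gates in $X$. A gate in $X$ belongs to $U$ and has a successor in $U$, so its parent belongs to $U$. Thus $E\subseteq U$ and $|E|\le2s$. Let $c_v$ be the number of children of $v$ in $X$, which is 0 for $v\notin E$. Choose $z$ by Lemma 3 for the values
$$t_v=\begin{cases}5,&v\in E\cap X,\\ 3-6c_v,&v\in V,\\ -6c_v,&v\in E\setminus(V\cup X).\end{cases}$$
The reserved input nodes carry $z$. An unreserved input node carries 1 exactly if it belongs to $X$. This input vector does not depend on the program.

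Call a gate *alarmed* if it is unreserved, lies outside $X$, and outputs 1. Let $A_v$ be the number of alarmed children of $v$. We show by induction along the topological order that every unreserved gate $v$ has these properties:

(i) If $v\in X$, then $v$ outputs 1.

(ii) If $v\in V$, then $v$ is alarmed exactly if $A_v\ge1$ or $L_v(y)>0$.

(iii) If $v\notin V\cup X$, then $v$ is alarmed exactly if $A_v\ge1$.

For $v\notin U$ only (iii) applies, and it holds because $c_v=0$. Let $v\in U$. By (iii), every earlier alarmed gate lies on the route of a gate in $V$. By (2), $v$ therefore has at most $|V|$ alarmed predecessors. So at most $|V|+|X|\le s$ nodes of $Q(v)$ carry 1, and
$$|L_v(y)|\le s^2\le h.$$
Moreover, by (i), exactly $c_v+A_v$ unreserved children of $v$ output 1. If $v\in X$, then $\sigma_v\ge-h+5h-3h>0$. If $v\in V$, then $\sigma_v=6hA_v+L_v(y)$. In the remaining case, $\sigma_v$ differs from $6hA_v-3h$ by at most $2h$. This proves (i)–(iii).

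As long as no earlier gate is alarmed, (i) gives $L_v(y)=L_v(X)$. Hence no gate is alarmed if $L_v(X)\le0$ for all $v\in V$. The output gate lies on every route, so it is unreserved and outside $X$. It therefore outputs 0 in this case.

Otherwise the first $v\in V$ with $L_v(X)>0$ is alarmed. Its route consists of unreserved gates outside $X$. By (ii) and (iii) all of them are alarmed, including the output gate. ∎

For live $v$ and $u\in Q(v)$, the pair $(\{v\},\{u\})$ is a query. Its answer is 1 exactly if the coefficient of $y_u$ in $L_v$ is positive. These answers can be prescribed independently, so Lemmas 2 and 4 give
$$\mathrm{VC}_\Delta(\mathcal N)\ge\sum_{v\text{ live}}|Q(v)|\ge W/4.\tag{3}$$

To gain the logarithmic factor we place many copies of Lemma 1 in the net. We separate them with a bipartite version of a graph of Alon, Moitra and Sudakov [AMS, Section 2.2], and we include their argument for our parameters. A matching is *induced* if the graph has no further edges among its endpoints.

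**Lemma 5:** *Let $\nu\ge1$, $k=2^\nu$ and $M=k^{24}$. There is a bipartite graph $G_\nu$ with $M$ vertices on each side and at least $M^2/2$ edges, whose edge set is partitioned into induced matchings of size $k$.*

*Proof:* Let both sides be copies of $\{1,\dots,8\}^{8\nu}$. Join two words if they agree in fewer than $2\nu$ positions. Two random words agree in $\nu$ positions on average, so at least half of all pairs are joined.

By Hoeffding's inequality, a random binary word of length $8\nu$ has fewer than $2\nu$ ones with probability at most $e^{-\nu}<2^{-\nu}$. A random generator matrix therefore yields, with positive probability, a binary linear code with $k$ words and minimum distance at least $2\nu$.

Let a codeword act on a pair of words by exchanging their letters at the positions where the codeword is 1. This group action maps edges to edges. Apply two different codewords to one edge. The left end of the first image agrees with the right end of the second image wherever the codewords differ, so these two vertices are not joined. Hence every orbit of edges is an induced matching of size $k$. ∎

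We put a live gate $v$ into the *class*
$$\nu(v)=\Big\lfloor\tfrac1{240}\log\min\{\Delta,W/f_v\}\Big\rfloor.$$
Let $W_\nu$ be the sum of $f_v$ over class $\nu$. Call a class $\nu\ge1$ *heavy* if $W_\nu\ge2^{-\nu}W$.

Fix a heavy class $\nu$, and put $k=2^\nu$, $b=6k^4$ and $M=k^{24}$. Then $k^{240}\le\Delta$, which implies
$$2k^4\le k+kb\le k^8\le s.\tag{4}$$
Every gate of the class also satisfies $f_v\le W/k^{240}\le W_\nu/(2M)$.

Give each gate of the class a left vertex of $G_\nu$ as its *left label*. We do this one gate at a time, always taking a label whose current sum of the numbers $f_v$ is smallest. The sums never differ by more than $W_\nu/(2M)$. So in the end every label has sum at least $W_\nu/(2M)$.

Give each node of the net a right vertex of $G_\nu$ as its *right label*, independently and uniformly at random. We want each right label to occur at least $f_v/(4M)$ times in $Q(v)$, for every $v$ in the class. By Chernoff's bound this fails with probability at most $NMe^{-\Delta/(16M)}$. This is less than 1 because $M\le\Delta^{0.1}$. Fix a successful choice.

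For each edge $(\mu,\mu')$ of $G_\nu$ and each gate $v$ with left label $\mu$, choose
$$\Big\lfloor\frac{f_v}{4Mb}\Big\rfloor\ge\frac{f_v}{8Mb}$$
disjoint sets $Z\subseteq Q(v)$, each consisting of $b$ nodes with right label $\mu'$. We call each pair $(v,Z)$ a *port* of $v$. The ports chosen for $(\mu,\mu')$ form the *pool* of this edge. Different ports of one gate are disjoint, and every pool contains at least $W_\nu/(16M^2b)$ ports.

A *team* for one of the matchings of Lemma 5 consists of $k$ ports, one from the pool of each of its edges, such that none of the $k$ sets meets the route of any of the $k$ gates. For each matching take a maximal family of teams in which no port occurs twice. We claim that this family uses at least half of one of the $k$ pools.

Suppose not. Draw an unused port from each pool, uniformly and independently. A port never meets the route of its own gate, since the net is acyclic. Consider the route of the gate drawn from one pool, together with a second pool. Every gate represented in the second pool has at least $\Delta/(8Mb)$ ports there, and by (2) at most one of them meets the route. More than half of the second pool is unused, so the port drawn from it meets the route with probability at most $16Mb/\Delta$. The drawn ports therefore fail to form a team with probability at most
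$$\frac{16k^2Mb}{\Delta}=\frac{96k^{30}}{\Delta}<1.$$
This contradicts maximality and proves the claim.

There are at least $M^2/(2k)$ matchings. Hence the number of teams that we have selected in class $\nu$ is at least
$$\frac{M^2}{2k}\cdot\frac{W_\nu}{32M^2b}=\frac{W_\nu}{64kb}.\tag{5}$$

We carry out this construction for every heavy class, with separate labels for each class. Index the ports of each team $T$ as $(v_x,Z_x)$, $x\in\{0,1\}^\nu$, and identify each $Z_x$ with the $b$ coordinates of Lemma 1. For $j\in J$ let $X_{T,j}$ be the union over $x$ of the subsets of $Z_x$ with indicator vectors $\xi_{x,j}$. Let $V_T$ be the set of gates of $T$. By (4) and the definition of a team, $(V_T,X_{T,j})$ is a query.

Now prescribe an arbitrary function $F_T:J\to\{0,1\}$ for every team $T$. Lemma 1 gives a linear form $K_x$ on each port $(v_x,Z_x)$ of $T$. For each live gate $v$, let $L_v$ be the sum of the forms on its ports, over all teams. The ports of $v$ are disjoint and each is used at most once, so by (4) this is a program.

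Consider a team $T$ and indices $x\ne x'$. The matching of $T$ is induced, so the right label of $Z_{x'}$ is not adjacent to the left label of $v_x$. Hence $Z_{x'}$ is disjoint from *every* port of $v_x$. It follows that
$$L_{v_x}(X_{T,j})=K_x(\xi_{x,j}).$$
By Lemmas 1 and 4, the net outputs $F_T(j)$ on the input vector of the query $(V_T,X_{T,j})$, simultaneously for all $T$ and $j$. These input vectors do not depend on the functions $F_T$, so they are distinct and form a shattered set. Each team of class $\nu$ contributes $\nu kb/12$ of them, and (5) yields
$$\mathrm{VC}_\Delta(\mathcal N)\ge\frac1{768}\sum_{\nu\text{ heavy}}\nu W_\nu.\tag{6}$$

The classes that are not heavy contribute at most $\sum_{\nu\ge1}\nu2^{-\nu}W=2W$ to the sum $\sum_\nu\nu W_\nu$. Combining Lemma 2 with (3) and (6), we obtain
$$\frac\Psi2\le\sum_{v\text{ live}}f_v\big(241+240\,\nu(v)\big)\le721\,W+240\sum_{\nu\text{ heavy}}\nu W_\nu\le2\cdot10^5\cdot\mathrm{VC}_\Delta(\mathcal N).$$
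This completes the proof of Theorem 2. ∎

**Proof of Theorem 1:** For $1\le D\le\infty$ put
$$\Phi_D=\sum_v d_v\log\big(2\min\{D,w/d_v\}\big).$$
Then $w\le\Phi_D\le w\log2N$, where the second inequality follows from the concavity of the logarithm.

The upper bounds come from the counting argument of [C] and [BH]. Suppose that $m=tw$ points are shattered, with $t\ge2$. Fix the values of all gates before $v$ on these points. The gate $v$ has VC-dimension at most $d_v+1\le2d_v$. By Sauer's lemma it has at most $(em/(2d_v))^{2d_v}$ possible value patterns. If its weights are integers of absolute value at most $D$, it also has at most $(2D+1)^{2d_v}$ patterns. Taking $D=\infty$ for unrestricted weights, we get in either case
$$2^m\le\prod_v\big(2t\min\{D,w/d_v\}\big)^{2d_v}.$$
Since $\log t\le t/4+2$, this implies $m\le2\Phi_D+m/2+4w$, and so $m\le12\Phi_D$. The same bound is trivial for $m<2w$. Therefore
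$$\mathrm{VC}(\mathcal N)\le12\Phi_\infty\qquad\text{and}\qquad\mathrm{VC}_\Delta(\mathcal N)\le12\Phi_\Delta.\tag{7}$$

Theorem 2, with $U$ the set of all gates, gives $\mathrm{VC}_\Delta(\mathcal N)\ge c\,\Phi_\Delta$ under the hypothesis of (b). This proves (b).

For (a) put $\Delta=N^\varepsilon$. If $\Delta<(\log2N)^4$, then $N$ is bounded in terms of $\varepsilon$, and (1) with $W=w$ gives the lower bound. Otherwise (b) applies. For $x\ge1$ we have $\min\{N^\varepsilon,x\}\ge\min\{N,x\}^\varepsilon$, and hence $\Phi_\Delta\ge\varepsilon\Phi_N$. From $\log x\le x$ we get
$$\Phi_\infty-\Phi_N=\sum_{v:\;d_v<w/N}d_v\log\frac{w}{Nd_v}\le w\le\Phi_N.$$
Thus $\mathrm{VC}_\Delta(\mathcal N)\ge c\,\varepsilon\,\Phi_\infty/2$, as required.

Finally, suppose that all fan-ins lie between $w^\varepsilon$ and $w^{1-\varepsilon}$. Then they are at least $N^\varepsilon$, because $w\ge N$, and we have $\varepsilon w\log w\le\Phi_\infty\le w\log2w$. ∎

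The next statement contains the main theorem of [M] as a special case.

**Corollary:** *Let $\mathcal N_n$ be any neural nets with $n$ input nodes and $O(n)$ gates, in which $\Omega(n^2)$ edges leave the input nodes. Then $\mathcal N_n$ has VC-dimension $\Theta(n^2\log n)$, for both real and boolean inputs.*

**Proof:** Suppose that there are at most $Cn$ gates and that at least $\delta n^2$ edges leave the input nodes. Put $\Delta=\delta n/(2C)$. Let $U$ be the set of gates with at least $\Delta$ input nodes as predecessors. The other gates receive at most $\delta n^2/2$ edges from input nodes, so $W\ge\delta n^2/2$. Also $f_v\le(C+1)n$ for all $v\in U$. For large $n$, Theorem 2 applies and gives the lower bound $\Omega(n^2\log n)$. The upper bound follows from (7), since $w=O(n^2)$. ∎

We close by showing that polynomial fan-in is needed in Theorem 1(a).

**Theorem 3:** *For all integers $N>\Delta\ge2$ there is a neural net $\mathcal N$ with $N$ gates, all of fan-in $\Delta$, such that $\mathrm{VC}(\mathcal N)=O(w\log\Delta)$.*

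**Proof of Theorem 3:** Take $\Delta$ input nodes and a first level of $\Delta$ gates, each reading all inputs. Add a chain of gates $v_1,\dots,v_{N-\Delta}$, the last of which is the output gate. The gate $v_1$ reads the whole first level. For $i>1$, the gate $v_i$ reads $v_{i-1}$ and $\Delta-1$ gates of the first level.

Suppose that a set $S$ of $m=2Nt$ points is shattered, with $t\ge1$. A gate on the first level has VC-dimension at most $2N$. By Sauer's lemma, the first level computes one of at most $(et)^{2N\Delta}$ maps $y:S\to\{0,1\}^\Delta$. Fix this map.

We may assume that the edges between chain gates have nonnegative weights. To achieve this, go backwards along the chain, replace $v_{i-1}$ by its negation where necessary, and adjust the weights of $v_i$. Each $v_i$ then outputs 1 if $y(x)$ lies in a certain halfspace, outputs 0 if $y(x)$ lies in a second halfspace, and copies $v_{i-1}$ otherwise. For $v_1$ the two halfspaces are complementary.

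Reading the chain backwards, we obtain a list of at most $2N$ halfspaces. The output on $x$ is 1 exactly if the first one that contains $y(x)$ has an odd index. Let $S_j$ be the set of $x\in S$ for which this index is $j$, for $j=1,\dots,2N$.

By the argument of Chow [Ch], the set $S_j$ is determined by $S_1,\dots,S_{j-1}$, the size $|S_j|$, and the sum $\sum_{x\in S_j}y(x)$. Indeed, let $S'\ne S''$ be two candidates with the same size and sum. Then $y$ has the same average over $S'\setminus S''$ as over $S''\setminus S'$. But the first average lies in the halfspace that defines $S'$, and the second lies in its complement.

There are at most $\binom{m+2N}{2N}\le(e(1+t))^{2N}$ choices for the sizes. For each of them there are at most $\prod_j(|S_j|+1)^\Delta\le(1+t)^{2N\Delta}$ choices for the sums. Including the choice of $y$, we obtain
$$2^{2Nt}\le\big(e(1+t)\big)^{2N(2\Delta+1)}.$$
Hence $t=O(\Delta\log\Delta)$, and $m=O(N\Delta\log\Delta)=O(w\log\Delta)$. ∎

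For these nets the sum in Theorem 1(a) equals $w\log2N$, so that formula fails whenever $\Delta=N^{o(1)}$. Theorems 1(b) and 3 together show that, for $(\log2N)^4\le\Delta<N$, the smallest VC-dimension among all nets with $N$ gates of fan-in $\Delta$ is $\Theta(w\log\Delta)$.
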